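# Nearly optimal basis selection for thin-plate smoothing splines via local exchange

Claude

*Autonomous unpublished manuscript*

## Summary

A smoothing spline is often replaced by a fit that uses only $q$ of its $n$ basis functions. Selection rules are usually justified by convergence rates, which do not say how a rule compares with the best $q$ basis functions for the data at hand. Finding these is a best-subset problem with nearly collinear regressors, and best-subset problems are in general hard even to approximate. We give a polynomial-time approximation scheme for thin-plate splines in any fixed dimension $d$. Suppose that the predictors have a positive Lipschitz density on a cube and that the effective dimension $N$ of the smoother is $o(n/\log n)$. For fixed $\varepsilon>0$, a stepwise exchange algorithm selects at most $(1+\varepsilon)q+O(N^{1-1/d}+\log^2 n)$ basis functions whose penalized least squares criterion is, up to an arbitrarily small tolerance, no larger than that of the best $q$. With probability tending to one over the predictors, this holds for every response vector. The reason is that the selection problem has no bad local minima with respect to exchanges of $O(\log n)$ knots. We deduce oracle inequalities for the resulting estimators. The degree of the polynomial running time depends on $\varepsilon$ and is large, so the contribution is theoretical.

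*Some key words*: Approximation scheme; Best subset selection; Knot selection; Local search; Oracle inequality; Penalized least squares.

## 1. Introduction

Suppose that

$$y_i=\eta_0(x_i)+\xi_i\qquad(i=1,\ldots,n),\tag{1}$$

where the predictors $x_i$ lie in a cube $\mathcal X\subset\mathbb R^d$. The errors $\xi_i$ are independent of each other and of the predictors, with mean zero and variance $\sigma^2$. For an integer $m>d/2$, the thin-plate smoothing spline $\hat\eta$ minimizes

$$\mathrm{PLS}(\eta)=\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta),\qquad J(\eta)=\int_{\mathbb R^d}|\nabla^m\eta|^2\,\mathrm dx,\tag{2}$$

over $\mathcal H=\{\eta:J(\eta)<\infty\}$. Here $|\nabla^m\eta|^2$ is the sum of squares of the $d^m$ partial derivatives of order $m$ (Duchon, 1977; Wahba, 1990). The minimizer has a basis function, or knot, at each observation. We call $b=\lambda^{1/(2m)}$ the bandwidth and $N=b^{-d}$ the effective dimension.

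In large samples one keeps only $q\ll n$ knots, and much work has gone into choosing them. Gu & Kim (2002) sample them uniformly, Rudi et al. (2015) also consider leverage scores, and Meng et al. (2020, 2022) use space-filling constructions. Ma et al. (2015) argued that the responses should guide the choice. They sample knots within slices of the response, show that the convergence rate of the full spline is retained, and find in simulations that their rule beats uniform sampling with the same $q$. Their theory gives the two rules the same rate, and so does not measure this gain. They also point out that the asymptotic properties of stepwise selection, as in Luo & Wahba (1997), are unclear.

Their findings raise the question of how well a fixed number of knots can be used when the responses are available. The ideal rule would examine every set of $q$ knots and keep the one that makes (2) smallest. We ask whether a polynomial-time rule can compete with this ideal on every dataset.

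General results are discouraging. Best-subset regression is NP-hard (Natarajan, 1995). Under a standard complexity assumption it stays hard when the algorithm may use $2^{(\log p)^{1-c}}$ times too many of the $p$ regressors, for any fixed $c>0$ (Foster et al., 2015). Guarantees for greedy and exchange methods involve sparse eigenvalues (Shalev-Shwartz et al., 2010; Das & Kempe, 2018; Axiotis & Sviridenko, 2021) or the $\ell_1$-norm of the competing coefficients (Barron et al., 2008; Siegel & Xu, 2022). Neither quantity is under control here, since basis functions at neighbouring observations are nearly collinear and good fits exploit their cancellation.

More is known in special settings. In one dimension, dynamic programming applies to some knot selection problems (Fearnhead et al., 2019). For thin-plate splines, DeVore & Ron (2010) obtain rates of approximation with free knots over smoothness classes, but do not compare with the best knots for an individual function. Binev & DeVore (2004) give such a comparison, within constant factors, for approximation on trees of nested partitions.

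We prove that, for thin-plate splines and regular designs, $(1+\varepsilon)q$ knots and an overhead of order $N^{1-1/d}+\log^2n$ suffice to match the best $q$ knots, and that they can be found in polynomial time. The overhead falls to order $\log n$ if the knots are confined to a fixed interior cube. Nothing is assumed about the responses. We know of no earlier guarantee of this kind for thin-plate splines with $d\geqslant2$, even with a large constant in place of $1+\varepsilon$. The algorithm is a form of stepwise addition and deletion (Stone et al., 1997) in which several knots may change at once.

Local search gives approximation schemes for geometric hitting sets and clustering (Mustafa & Ray, 2010; Cohen-Addad et al., 2019; Friggstad et al., 2019). From that work we borrow the plan of splitting a local and a global optimum into small groups. In those problems a chosen point acts locally, whereas a spline basis function is unbounded, and removing it changes the fit everywhere. Our main technical result overcomes this. It says that every thin-plate spline, however its knots are arranged, splits into almost orthogonal splines with few knots each, at the cost of a small fraction of extra knots.

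## 2. Thin-plate splines and the best-subset problem

Let $G$ be the radial solution of $(-\Delta)^mG=\delta_0$ that is a multiple of $\|x\|_2^{2m-d}$ for odd $d$ and of $\|x\|_2^{2m-d}\log\|x\|_2$ for even $d$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$. For a finite set $Z$, the space $\mathcal H_Z$ of splines with knots in $Z$ consists of the functions

$$w=\pi+\sum_{z\in Z}c_zG(\cdot-z),\qquad \pi\in\mathcal P_{m-1},$$

for which the measure $\mu=\sum_zc_z\delta_z$ annihilates $\mathcal P_{m-1}$. These functions belong to $\mathcal H$ and satisfy (Duchon, 1977)

$$J(w,f)=\mu(f)\qquad(f\in\mathcal H).\tag{3}$$

Throughout, a quadratic form and its bilinear form have the same symbol.

Knots are chosen from the set $X$ of observations that lie in $\mathcal C=[0,1]^d$. We treat two cases together. In the *unrestricted case* $\mathcal X=\mathcal C$, so every observation is a candidate. In the *interior case* $\mathcal X$ is a fixed cube containing $\mathcal C$ in its interior. Put

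$$q_0=\begin{cases}N^{1-1/d}+\log^2n,&\text{unrestricted case},\\ \log n,&\text{interior case}.\end{cases}$$

For $S\subset X$, let $\hat\eta_S$ minimize (2) over $\mathcal H_S$, and write $F(S)=\mathrm{PLS}(\hat\eta_S)$. The best-subset problem is to minimize $F(O)$ over $O\subset X$ with $|O|\leqslant q$. Define

$$\|u\|_n^2=\frac1n\sum_{i=1}^nu(x_i)^2,\qquad \|u\|^2=\|u\|_n^2+\lambda J(u).$$

Because (2) is quadratic,

$$\mathrm{PLS}(u)=F(S)+\|u-\hat\eta_S\|^2\quad(u\in\mathcal H_S),\qquad \mathrm{PLS}(u)=\mathrm{PLS}(\hat\eta)+\|u-\hat\eta\|^2\quad(u\in\mathcal H).\tag{4}$$

The best subset is therefore also the one whose fit is closest to the full spline.

## 3. Exchange of basis functions

### 3·1. Skeletons, clouds and fixed knots

The objects in this subsection depend on the predictors but not on the responses. They involve integers $R\geqslant16$ and $T\geqslant1$, which will not depend on $n$. Distances $|x-x'|$ are in the maximum norm.

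Let $L$ be the largest integer with $n2^{-dL}\geqslant C_0\log n$, where $C_0$ is a sufficiently large constant. For $0\leqslant j\leqslant L$, let $\mathcal D_j$ be the family of dyadic subcubes of $\mathcal C$ of level $j$, that is, of side $2^{-j}$. A cube $Q$ has centre $x_Q$ and side $\ell_Q$, and $cQ$ is the concentric cube of side $c\ell_Q$. We call $Q\in\mathcal D_{j}$ a *successor* of $P\in\mathcal D_{j-1}$ if $2P$ meets $2Q$.

Fix $\dim\mathcal P_{2m+1}$ interior points of $\mathcal C$ at which interpolation from $\mathcal P_{2m+1}$ is unique. Choose an integer $c_0$ such that, when each point moves by at most $2^{-c_0}$, the points stay in $\mathcal C$ and the coefficients of their Lagrange polynomials stay bounded. Translate and scale the points into $Q$, and replace each by the nearest point of $X$. The resulting set $X_Q$ is the *skeleton* of $Q$.

Put $s=2^{(2d+1)T+3}$. The *cloud* of $x\in X$ consists of the skeletons of all cubes with $|x_Q-x|\leqslant s\ell_Q$, together with the points of $X$ within $s2^{-L}$ of $x$. It is a small set of candidates that becomes geometrically denser towards $x$.

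Some knots, mostly near the boundary, are always kept. Let $\mathcal B_0$ consist of $\mathcal C$ and the cubes with $\ell_Q\geqslant b$ and $2Q\not\subset\mathcal X$. Let $\Gamma$ be the union of $\mathbb R^d\setminus\mathcal X$ and the skeletons of the cubes in $\mathcal B_0$ and of their successors. Put

$$\rho_Q=\operatorname{dist}(x_Q,\Gamma),\qquad \mathcal B_1=\{Q:\ell_Q\geqslant b/R,\ \rho_Q\leqslant R\ell_Q\}\supset\mathcal B_0 .$$

The set $B$ of *fixed knots* is the union of the skeletons of those cubes $Q$ for which some $P\in\mathcal B_1$ has level within $T$ of that of $Q$ and satisfies $|x_Q-x_P|\leqslant4^{T+1}\ell_P$.

### 3·2. The exchange algorithm

Consider sets $S$ with $B\subset S\subset X$. An *exchange* replaces $S$ by another such set that differs from it only within a union of at most $s$ clouds. Fix $\varepsilon\in(0,1]$. Given a price $\kappa>0$ per knot, an exchange is *improving* if it lowers $F(S)+\kappa|S|$ by more than $\varepsilon\kappa/40$. A set with no improving exchange is called *$\kappa$-stable*.

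Given a budget $q$ and a tolerance $\delta\in(0,1)$, the algorithm lowers the price gradually.

*Step* 1. Set $S=B$ and $\kappa=F(B)$. If $\kappa=0$, stop.

*Step* 2. Replace $\kappa$ by $(1-\varepsilon/3)\kappa$.

*Step* 3. Make improving exchanges, in any order, until none remains. If at any time $|S|\geqslant(1+\varepsilon)(q+|B|)$, stop.

*Step* 4. If $\kappa\leqslant\delta F(B)/(2n)$, stop. Otherwise return to Step 2.

We denote the final set by $\hat S$. The estimator is the ordinary penalized fit $\hat\eta_{\hat S}$.

## 4. Optimality and convergence rates

### 4·1. Regularity conditions

*Condition* 1. The predictors are independent, with a common density $f_X$ that is positive and Lipschitz on the closed cube $\mathcal X$.

*Condition* 2. The penalty parameter satisfies $1\leqslant N=o(n/\log n)$.

Condition 2 includes the usual choice $\lambda\asymp n^{-2m/(2m+d)}$ and allows much smaller values. Write

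$$V(u)=\int_{\mathcal X}u^2f_X\,\mathrm dx,\qquad \mathcal E(u)=V(u)+\lambda J(u).$$

This is the loss used by Gu & Kim (2002) and Ma et al. (2015). Constants $C$ in this section may depend on $m,d,f_X,\mathcal X,R,T$ and $\varepsilon$, but not on $n,\lambda,q$ or the responses. The proofs are in the Supplementary material below.

**Lemma 1.** *Under Conditions 1 and 2 there are numbers $\theta_n\to0$ and events $\Omega_n$, depending only on the predictors and with probability tending to one, on which:*

(a) *every dyadic subcube of $\mathcal C$ of side $2^{-L-c_0}$ contains between one and $C\log n$ observations;*

(b) *$|\,\|u\|^2-\mathcal E(u)|\leqslant\theta_n\mathcal E(u)$ for all $u\in\mathcal H$;*

(c) *every cloud has at most $C\log n$ points, and $|B|\leqslant Cq_0$.*

By (c), an exchange alters $O(\log n)$ knots. From any set there are at most $n^s2^{Cs\log n}$ exchanges, which is polynomial in $n$.

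### 4·2. Comparison with the best subset

We begin with the splitting theorem on which the other results rest.

**Theorem 1.** *Assume Conditions 1 and 2. For each $\gamma\in(0,1)$ there are $R$ and $T$ such that the following holds on $\Omega_n$ for all large $n$. For every nonempty $Z\subset X$ and every $w\in\mathcal H_Z$, there are a partition of $Z$ into possibly empty sets $Z_1,\ldots,Z_M$ with $M\leqslant2|Z|$, sets $A_1,\ldots,A_M\subset X$, and a decomposition*

$$w=w_0+w_1+\cdots+w_M,\qquad w_0\in\mathcal H_B,\quad w_i\in\mathcal H_{Z_i\cup A_i\cup B}\ \ (i\geqslant1),$$

*such that:*

(i) *$w_i$ and $w$ have the same coefficient at each point of $Z_i\setminus(A_i\cup B)$;*

(ii) *each $Z_i\cup A_i$ lies in a union of at most $s$ clouds;*

(iii) *$\sum_{i=1}^M|A_i|\leqslant\gamma|Z|$;*

(iv) *$\sum_{i=0}^M\|w_i\|^2\leqslant(1+\gamma)\|w\|^2$.*

No separation of the knots and no bound on the coefficients is required. The auxiliary knots $A_i$ serve to cancel the long-range effect of the knots $Z_i$. From now on, $R$ and $T$ are those given by Theorem 1 for $\gamma=\varepsilon/40$.

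**Theorem 2.** *Under Conditions 1 and 2, the following holds on $\Omega_n$ for all large $n$. For every response vector, every $\kappa>0$, every $\kappa$-stable set $S$ and every $O$ with $B\subset O\subset X$,*

$$F(S)+(1-\varepsilon/3)\kappa|S|\leqslant F(O)+(1+\varepsilon/3)\kappa|O|.\tag{5}$$

*In particular, $F(S)\leqslant F(O)$ whenever $(1+\varepsilon)|O|\leqslant|S|$.*

Thus, among sets containing the fixed knots, a local minimum fits at least as well as every set that is smaller by the factor $1+\varepsilon$. The approximation in (5) affects only the number of knots; $F$ has coefficient one on both sides. Our main result follows.

**Theorem 3.** *Under Conditions 1 and 2, the following holds on $\Omega_n$ for all large $n$. For every response vector, every $q\geqslant1$ and every $\delta\in(0,1)$,*

$$|\hat S|\leqslant(1+\varepsilon)q+Cq_0,\qquad F(\hat S)\leqslant\min_{O\subset X,\ |O|\leqslant q}F(O\cup B)+\delta F(B).$$

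*The term $\delta F(B)$ can be dropped if the algorithm stops in Step 3. The algorithm uses at most $n^C\log(2/\delta)$ arithmetic operations and evaluations of $G$.*

Since $F(O\cup B)\leqslant F(O)$, the comparison covers every way of choosing $q$ knots from $X$ with the same $\lambda$, including response slicing, stepwise selection and exhaustive search. The overhead is negligible when $q/q_0\to\infty$. For example, if $d=m=2$ and $\lambda\asymp n^{-2/3}$, then $q_0\asymp n^{1/6}$ in the unrestricted case, whereas Ma et al. (2015) use budgets of order $n^{2/9}$.

### 4·3. Convergence rates

For $\eta_0\in\mathcal H$, define

$$e_q=\min_{O\subset X,\ |O|\leqslant q}\ \inf_{u\in\mathcal H_O}\mathcal E(u-\eta_0)^{1/2}.$$

No estimator with $q$ knots in $X$ has smaller error, even if its knots and coefficients are chosen with knowledge of $\eta_0$.

**Theorem 4.** *Assume model* (1)*, Conditions 1 and 2, and $J(\eta_0)<\infty$. Take $\delta=n^{-2}$. Then, for any sequence of budgets $q$,*

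$$\mathcal E(\hat\eta_{\hat S}-\eta_0)^{1/2}\leqslant\{1+o_p(1)\}\{e_q+2\,\mathcal E(\hat\eta-\eta_0)^{1/2}\}+O_p(n^{-1}),$$

*and $\mathcal E(\hat\eta-\eta_0)=O_p(\lambda+N/n)$.*

If any selection rule attains the rate $\lambda+N/n$ with $q$ knots, then the exchange algorithm attains it with $(1+\varepsilon)q+Cq_0$. If the budget is too small for that, so that $e_q$ dominates the other terms, then its error is at most $\{1+o_p(1)\}e_q$. In that regime no rule with $q$ knots improves on it by even a constant factor.

A stable set can also determine its own size, with no smoothness assumption on $\eta_0$.

**Theorem 5.** *Assume model* (1) *with normal errors and arbitrary $\eta_0$, and Conditions 1 and 2. Let $\kappa\geqslant42\sigma^2n^{-1}\log n$. With probability tending to one, every $\kappa$-stable set $S$ satisfies*

$$\|\hat\eta_S-\eta_0\|_n^2\leqslant4\min_{O\subset X}\ \inf_{u\in\mathcal H_O}\left\{\|u-\eta_0\|_n^2+\lambda J(u)+\kappa(|O|+|B|)\right\}.$$

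Bounds of this form are classical for the global minimizer of a penalized subset criterion (Birgé & Massart, 2001). Here they hold at every local minimum, and one is reached from $B$ in at most $40F(B)/(\varepsilon\kappa)$ exchanges.

## 5. Discussion

For thin-plate splines with regular designs, essentially all of the benefit of using the responses to choose knots is available in polynomial time. The result has three limitations. First, the exponent in Theorem 3 is very large, so an exhaustive search over exchanges is slower than computing the full spline. We do not propose it as a practical method and report no numerical experiments. Whether the same guarantee is possible in nearly linear time is open. Second, we do not know whether the boundary term $N^{1-1/d}$ can be removed in the unrestricted case. Third, the proof uses the fact that $G$ is singular only at the origin, and does not cover tensor-product splines.

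## Supplementary material

### S1. Proof of Lemma 1

The expected number of observations in each cube in (a) is of order $\log n$, with a constant that can be made large through $C_0$. Chernoff's inequality and a union bound give (a).

For (b), divide $\mathcal X$ into equal cubes of side $h$, where $h/b\to0$ and $nh^d/\log n\to\infty$. Condition 2 makes this possible. By Chernoff's inequality, with probability tending to one, the observed and expected counts have ratio $1+o(1)$ uniformly over these cubes. Let $\bar u$ equal the average of $u$ on each cube. The Sobolev and Poincaré inequalities, applied on each cube, give

$$\|u-\bar u\|_n^2+V(u-\bar u)\leqslant C\sum_{i=1}^mh^{2i}\int_{\mathcal X}|\nabla^iu|^2\leqslant C(h/b)^2\mathcal E(u).$$

The last step uses the interpolation inequality $b^{2i}\int_{\mathcal X}|\nabla^iu|^2\leqslant C\mathcal E(u)$, valid for $b\leqslant1$. Since $\|\bar u\|_n^2=\{1+o(1)\}V(\bar u)$ uniformly in $u$, (b) follows.

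A cloud contains boundedly many skeletons at each of $O(\log n)$ levels and, by (a), $O(\log n)$ further points. Also $|B|\leqslant C|\mathcal B_1|$, so it remains to count $\mathcal B_1$. Put $i_b=\log_2(1/b)$.

In the unrestricted case, $\mathcal B_0$ has $O(2^{i(d-1)})$ cubes at each level $i\leqslant i_b$, all touching the boundary. A cube $Q\in\mathcal B_1$ is either within $C\ell_Q$ of the boundary, or within $R\ell_Q$ of a point of $\Gamma$ contributed by a larger cube of $\mathcal B_0$. Hence

$$|\mathcal B_1|\leqslant C\sum_{0\leqslant i\leqslant i_b}2^{i(d-1)}(i_b-i+1)\leqslant C(N^{1-1/d}+\log^2n).$$

In the interior case, $\mathcal B_0$ has boundedly many cubes, and so has $\mathcal B_1$ at each level. This proves (c). ∎

### S2. A multiscale decomposition

In §§S2–S4 we work on $\Omega_n$, with $n$ so large that $2^{-L}<2^{-T-1}b/R$. The constants $C$ in these sections do not depend on $R$ or $T$.

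We move the coefficients of a spline from fine skeletons to coarse ones while preserving their moments. This device underlies the fast multipole method (Greengard & Rokhlin, 1987) and the wavelets of Tausch & White (2003). DeVore & Ron (2010) use moment matching to localize translates of $G$. The estimates below are of the almost diagonal type in Frazier & Jawerth (1990).

Let $I_Qf\in\mathcal P_{2m+1}$ interpolate $f$ on $X_Q$. By Lemma 1(a), its Lagrange polynomials have bounded coefficients after $Q$ is rescaled to $\mathcal C$. Choose smooth $\varphi_Q\geqslant0$ supported in $2Q$, with $|\nabla^i\varphi_Q|\leqslant C_i\ell_Q^{-i}$ and $\sum_{Q\in\mathcal D_j}\varphi_Q=1$ on $\mathcal C$. Put

$$\Pi_jf=\sum_{Q\in\mathcal D_j}\varphi_QI_Qf\quad(0\leqslant j\leqslant L),\qquad \Pi_{L+1}f=f.$$

Fix $w\in\mathcal H_Z$ with coefficient measure $\mu$, and define finitely supported measures by

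$$\nu_\circ(f)=\mu(I_{\mathcal C}f),\qquad \nu_Q(f)=\mu\{\varphi_Q(\Pi_{j+1}f-I_Qf)\}\quad(Q\in\mathcal D_j).$$

Each $\nu_Q$ annihilates $\mathcal P_{2m+1}$ and is supported in $4Q$. For $j<L$ it is carried by the skeletons of $Q$ and its successors, and for $j=L$ by $X_Q\cup(Z\cap2Q)$. It vanishes unless $Q$ is *active*, meaning that $2Q$ meets $Z$.

The sum of $\nu_Q(f)$ over $\mathcal D_j$ is $\mu(\Pi_{j+1}f-\Pi_jf)$, so $\mu=\nu_\circ+\sum_Q\nu_Q$. Hence

$$w=w_\circ+\sum_Q\psi_Q,\qquad\psi_Q=G*\nu_Q,$$

where $w_\circ\in\mathcal H_{X_{\mathcal C}}$ has coefficient measure $\nu_\circ$.

With $\|\cdot\|_{\rm TV}$ denoting total variation, set

$$a_Q=\ell_Q^{m-d/2}\|\nu_Q\|_{\rm TV}\quad(j<L),\qquad a_Q=\|\nabla^mw\|_{L_2(2Q)}\quad(j=L),\qquad\tilde a_Q=\ell_Q^ma_Q .$$

For a family $\mathcal A$ of cubes, write $\psi_{\mathcal A}=\sum_{Q\in\mathcal A}\psi_Q$ and $a(\mathcal A)^2=\sum_{Q\in\mathcal A}a_Q^2$, and define $\tilde a(\mathcal A)$ likewise.

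**Lemma S1.** *We have $\|\nu_\circ\|_{\rm TV}^2+\sum_Qa_Q^2\leqslant CJ(w)$ and $\sum_{Q\notin\mathcal B_0}\tilde a_Q^2\leqslant C\mathcal E(w)$.*

*Proof.* Suppose that $h_Q$ is supported in $2Q$, has integral zero, and satisfies $|h_Q|+\ell_Q|\nabla h_Q|\leqslant C\ell_Q^{-d/2}$. Two such functions of levels $j\leqslant j'$ have inner product at most $C2^{-(j'-j)(1+d/2)}$ in absolute value, and zero if their supports are disjoint. The corresponding block of the Gram matrix therefore has norm at most $C2^{-(j'-j)}$. It follows that

$$\sum_Q\left(\int fh_Q\right)^2\leqslant C\int f^2\qquad\{f\in L_2(\mathbb R^d)\}.\tag{S1}$$

For $j<L$, $\|\nu_Q\|_{\rm TV}$ is at most a sum of boundedly many terms $|\mu(g)|$. Each $g$ is a Lagrange polynomial multiplied by $\varphi_Q$, or by $\varphi_Q\varphi_{Q'}$ for a successor $Q'$. It is supported in $2Q$ and satisfies $|\nabla^ig|\leqslant C_i\ell_Q^{-i}$. By (3),

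$$\mu(g)=\int\nabla^mw\cdot\nabla^mg=\int w\,(-\Delta)^mg .$$

Applying (S1) to the components of $\ell_Q^{m-d/2}\nabla^mg$ bounds the sum of $a_Q^2$ over $j<L$ by $CJ(w)$. The same formula bounds $\|\nu_\circ\|_{\rm TV}$, and level $L$ is covered by the bounded overlap of the cubes $2Q$.

If $Q\notin\mathcal B_0$ and $\ell_Q\geqslant b$, then $2Q\subset\mathcal X$. For these cubes apply (S1) with $h_Q=\ell_Q^{2m-d/2}\Delta^mg$ and $f=w1_{\mathcal X}$, which bounds the sum of $\tilde a_Q^2$ by $CV(w)$. If $\ell_Q<b$, then $\tilde a_Q^2\leqslant\lambda a_Q^2$. ∎

Put $\tau(Q,Q')=|x_Q-x_{Q'}|/\max(\ell_Q,\ell_{Q'})$.

**Lemma S2.** (a) *Each $\psi_Q$ has integral zero and $\|\psi_Q\|_{L_2(\mathbb R^d)}\leqslant C\tilde a_Q$. For $x\notin8Q$ and $0\leqslant i\leqslant m$,*

$$|\nabla^i\psi_Q(x)|\leqslant C\tilde a_Q\,\ell_Q^{2+d/2}|x-x_Q|^{-d-2-i}.$$

(b) *If $\mathcal A\subset\mathcal D_j$, $\mathcal A'\subset\mathcal D_{j'}$ and $j\leqslant j'$, then*

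$$\begin{aligned}|J(\psi_{\mathcal A},\psi_{\mathcal A'})|&\leqslant C2^{-(j'-j)/4}a(\mathcal A)a(\mathcal A'),\\ |V(\psi_{\mathcal A},\psi_{\mathcal A'})|&\leqslant C2^{-(j'-j)/4}\tilde a(\mathcal A)\tilde a(\mathcal A'),\\ |J(w_\circ,\psi_{\mathcal A'})|&\leqslant C2^{-j'/4}J(w)^{1/2}a(\mathcal A').\end{aligned}$$

*Consequently $V(\psi_{\mathcal A})\leqslant C\tilde a(\mathcal A)^2$ for every family $\mathcal A$, whatever the levels of its cubes.*

(c) *For all $Q$ and $Q'$, with $\tau=\tau(Q,Q')$,*

$$|J(\psi_Q,\psi_{Q'})|\leqslant Ca_Qa_{Q'}(1+\tau)^{-d-2},\qquad|V(\psi_Q,\psi_{Q'})|\leqslant C\tilde a_Q\tilde a_{Q'}(1+\tau)^{-d-2}.$$

*Proof.* Let $|f|_{\beta,D}$ be the Sobolev seminorm of order $\beta$ on $D$, in the Slobodeckij form if $\beta$ is not an integer. For real $\beta$ put $|f|_\beta^2=\int\|\omega\|_2^{2\beta}|\hat f(\omega)|^2\,\mathrm d\omega$. For $\beta>0$ this is equivalent to $|f|_{\beta,\mathbb R^d}^2$. We claim that

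$$|\nu_Q(f)|\leqslant Ca_Q\,\ell_Q^{\beta-m}|f|_{\beta,4Q}\tag{S2}$$

for integers $m\leqslant\beta\leqslant2m+2$, and also for $\beta=m-1/4$ if $j<L$.

All these values of $\beta$ exceed $d/2$. By the Sobolev embedding and the Bramble–Hilbert lemma (Dupont & Scott, 1980), $f$ is uniformly within $C\ell_Q^{\beta-d/2}|f|_{\beta,4Q}$ of a polynomial of degree less than $\beta$ on $4Q$. This proves (S2) for $j<L$. For $j=L$, equation (3) gives

$$|\nu_Q(f)|\leqslant a_Q\|\nabla^m\{\varphi_Q(f-I_Qf)\}\|_{L_2},$$

and (S2) follows from the Bramble–Hilbert lemma and the product rule.

We have $|\nabla^kG(x)|\leqslant C|x|^{2m-d-k}$ for $k>2m-d$. Applying (S2) with $\beta=2m+2$ to the derivatives of $G(x-\cdot)$ gives the decay in (a). Thus $\psi_Q$ is integrable and $\hat\psi_Q(\omega)=\hat\nu_Q(\omega)\|\omega\|_2^{-2m}$. This tends to zero at the origin, so $\int\psi_Q=0$.

For $\mathcal A\subset\mathcal D_j$, (S2) and bounded overlap give

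$$\Bigl|\sum_{Q\in\mathcal A}\nu_Q(f)\Bigr|\leqslant C2^{-j(\beta-m)}a(\mathcal A)|f|_\beta .\tag{S3}$$

By duality, the cases $\beta=m$ and $\beta=2m+1$ bound $|\psi_{\mathcal A}|_m$ and $|\psi_{\mathcal A}|_{-1}$. Hölder's inequality then yields

$$|\psi_{\mathcal A}|_\beta\leqslant C2^{j(\beta-m)}a(\mathcal A)\qquad(-1\leqslant\beta\leqslant m).\tag{S4}$$

Taking $\beta=0$ completes (a).

The first bound in (b) follows from (S4) if $j=j'$. If $j<j'$, write $J(\psi_{\mathcal A},\psi_{\mathcal A'})=\sum_{Q\in\mathcal A}\nu_Q(\psi_{\mathcal A'})$ and use (S3) and (S4) with $\beta=m-1/4$. The third bound is proved in the same way, because for this $\beta$ the proof of (S2) requires only that the measure annihilate $\mathcal P_{m-1}$.

For the second bound, multiplication by $f_X1_{\mathcal X}$ is bounded on $H^{1/4}(\mathbb R^d)$. Indeed, this is true of bounded Lipschitz functions and of indicators of half-spaces (Strichartz, 1967). Hence

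$$|V(\psi_{\mathcal A},\psi_{\mathcal A'})|\leqslant C(|\psi_{\mathcal A}|_0+|\psi_{\mathcal A}|_{1/4})\,|\psi_{\mathcal A'}|_{-1/4},$$

and (S4) applies. Summing over pairs of levels gives the last assertion of (b).

If $\tau<20$, (c) follows from (b). Let $\tau\geqslant20$. For $J$, apply (S2) with $\beta=m$ to $f=\psi_{Q'}$ and use (a). For $V$, every point is at least $|x_Q-x_{Q'}|/2$ from one of the two centres. On each of these two regions, bound the distant function by (a) and integrate the other, using $\int|\psi_Q|\leqslant C\tilde a_Q\ell_Q^{d/2}$. ∎

### S3. Almost orthogonality of groups

Put $\alpha_Q^2=\lambda a_Q^2+1(Q\notin\mathcal B_0)\tilde a_Q^2$. By Lemma S1, $\sum_Q\alpha_Q^2\leqslant C\mathcal E(w)$. Given integers $t,r\geqslant1$, call two cubes *near* if their levels differ by at most $t$ and $\tau(Q,Q')\leqslant r$.

**Lemma S3.** *Partition the active cubes into groups $\mathcal G_0,\ldots,\mathcal G_M$, where $\mathcal G_0$ contains every active cube of $\mathcal B_1$. Put $w_0=w_\circ+\psi_{\mathcal G_0}$ and $w_i=\psi_{\mathcal G_i}$ for $i\geqslant1$. Let $D$ be the sum of $\alpha_Q\alpha_{Q'}$ over near pairs of active cubes in different groups. Then*

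$$\sum_{i=0}^M\mathcal E(w_i)\leqslant\left(1+C2^{-t/4}+C_tr^{-2}+CR^{-1/4}\right)\mathcal E(w)+CD,$$

*where $C_t$ may also depend on $t$.*

*Proof.* Put $v=w_\circ+\psi_{\mathcal B_0}$ and $w^*=w_1+\cdots+w_M$. Let $\sum'$ denote summation over ordered pairs of active cubes in different groups. Expanding the squares,

$$\mathcal E(w)-\sum_{i=0}^M\mathcal E(w_i)=\lambda\sum\nolimits'J(\psi_Q,\psi_{Q'})+\sum\nolimits'_{Q,Q'\notin\mathcal B_0}V(\psi_Q,\psi_{Q'})+2\lambda J(w_\circ,w^*)+2V(v,w^*).\tag{S5}$$

*The two sums.* Fix levels $j$ and $j'$ with $|j-j'|>t$. Their contribution is the sum over all relevant pairs minus the sums over pairs within each group. By Lemma S2(b) and the Cauchy–Schwarz inequality over the groups, it is at most

$$C2^{-|j-j'|/4}\Bigl(\sum_{Q\in\mathcal D_j}\alpha_Q^2\Bigr)^{1/2}\Bigl(\sum_{Q\in\mathcal D_{j'}}\alpha_Q^2\Bigr)^{1/2}$$

in absolute value. All such levels together contribute at most $C2^{-t/4}\mathcal E(w)$.

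For a fixed $Q$, the sum of $\tau(Q,Q')^{-d-2}$ over cubes within $t$ levels of $Q$ and with $\tau>r$ is at most $C_tr^{-2}$. By Lemma S2(c), these pairs contribute at most $C_tr^{-2}\mathcal E(w)$. The remaining pairs are near and contribute at most $CD$.

*The third term.* Every cube with $\ell_Q\geqslant1/R$ belongs to $\mathcal B_1$, since $\rho_Q\leqslant1$ and $b\leqslant1$. Thus $w^*$ involves only levels with $2^{-j}<1/R$, and Lemma S2(b) gives $|J(w_\circ,w^*)|\leqslant CR^{-1/4}J(w)$.

*The fourth term.* Since $v=w-\sum_{Q\notin\mathcal B_0}\psi_Q$, Lemmas S1 and S2(b) give $V(v)\leqslant C\mathcal E(w)$. The cubes in $w^*$ with $\ell_Q<b/R$ satisfy $\sum\tilde a_Q^2\leqslant CR^{-2}\mathcal E(w)$. They therefore contribute at most $CR^{-1}\mathcal E(w)$ to $|V(v,w^*)|$.

Every other cube in $w^*$ has $\rho_Q>R\ell_Q$. Let $v^*$ be the uncentred Hardy–Littlewood maximal function of $v1_{\mathcal X}$ over cubes, and let $v_Q^*$ be its infimum on $Q$. Put $g=vf_X1_{\mathcal X}$. The knots of $v$ lie in $\Gamma$, so $\Delta^mv=0$ on the cube $\{|x-x_Q|<\rho_Q\}\subset\mathcal X$. Interior estimates for polyharmonic functions bound $|v|+\rho_Q|\nabla v|$ on the concentric cube of half the size by a constant times the average of $|v|$ on the whole cube. With Condition 1, this gives

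$$|g(x_Q)|\leqslant Cv^*_Q,\qquad|g(x)-g(x_Q)|\leqslant Cv_Q^*\,|x-x_Q|/\rho_Q\qquad(|x-x_Q|\leqslant\rho_Q/2).$$

Now $V(v,\psi_Q)=\int\{g-g(x_Q)\}\psi_Q$. Where $|x-x_Q|\leqslant\rho_Q/2$, use $\int|x-x_Q|\,|\psi_Q|\leqslant C\tilde a_Q\ell_Q^{1+d/2}$, which follows from Lemma S2(a). Elsewhere, sum the decay bound over dyadic shells, on each of which the average of $|g|$ is at most $Cv_Q^*$. The result is

$$|V(v,\psi_Q)|\leqslant C\tilde a_Q\,(\ell_Q/\rho_Q)\,\ell_Q^{d/2}v_Q^* .$$

For $x\in Q$, $\rho_Q$ is comparable to $\operatorname{dist}(x,\Gamma)$. Hence, for each $x$, the sum of $(\ell_Q/\rho_Q)^2$ over the cubes that contain $x$ and have $\rho_Q>R\ell_Q$ is at most $CR^{-2}$. By the Cauchy–Schwarz inequality and the maximal theorem, these cubes contribute at most

$$CR^{-1}\mathcal E(w)^{1/2}\|v^*\|_{L_2}\leqslant CR^{-1}\mathcal E(w).$$

Inserting all these bounds in (S5) proves the lemma. ∎

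### S4. Proof of Theorem 1

Let $k=|Z|$. We form groups at random, so that near cubes are rarely separated and few auxiliary knots arise. The tools are a randomly shifted grid, as in Arora (1998), and nested nets, as in Har-Peled & Mendel (2006).

*Representatives.* Choose $Z^{(0)}\subset\cdots\subset Z^{(L)}\subset Z$, where $Z^{(j)}$ is maximal among subsets of $Z$ whose points are at least $2^{-j}$ apart. Each active $Q\in\mathcal D_j$ then has a representative $z_Q\in Z^{(j)}$ with $|z_Q-x_Q|\leqslant2\ell_Q$. A *link* is a pair $(P,Q)$ of active cubes in which $Q$ is a successor of $P$. For a link, $|z_P-z_Q|\leqslant9\ell_Q$.

At most $Ck$ links have $z_P\neq z_Q$. To see this, let $j$ be the level of $Q$, and let $z$ be whichever of $z_P$ and $z_Q$ enters the nets later, at level $i\leqslant j$. Both points lie in $Z^{(i)}$, so $2^{-i}\leqslant9\times2^{-j}$ and $j\leqslant i+3$. Also $|x_Q-z|\leqslant11\ell_Q$. Each $z$ therefore accounts for boundedly many such links.

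*Boxes.* Divide the integers into *slabs* $\{j_0,\ldots,j_0+T-1\}$, with $j_0$ modulo $T$ uniformly distributed, and keep the slabs that meet $\{0,\ldots,L\}$. Independently draw $U$ uniformly from $[0,2^{2T})^d$. For the slab starting at $j_0$, divide $\mathbb R^d$ into half-open *cells* of side $2^{T-j_0}$ by the grid with origin $U$. The grids of successive slabs are nested.

A *box* is a slab together with one of its cells that meets $Z$. Assign an active cube $Q$ to the box determined by its level and by $z_Q$. The side of that cell lies between $2^T\ell_Q$ and $2^{2T-1}\ell_Q$. Two near cubes are thus in different boxes with probability at most

$$t/T+d(r+4)2^{-T}.\tag{S6}$$

*Groups.* Inclusion of cells in successive slabs makes the boxes a forest with at most $k$ leaves. Each node has at most $2^{dT}$ children. Put $K=2^{(d+1)T}$. While a component has more than $2^{dT}K$ leaves, take a lowest node in it with at least $K$ leaves below it, and cut the edge above that node.

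The detached part has at most $2^{dT}K$ leaves, and the number of leaves of the remainder falls by at least $K-1$. So at most $k/(K-1)$ edges are cut. We obtain $M\leqslant2k$ components, each with at most $2^{dT}K\leqslant s$ leaves.

Let $\mathcal G_0$ consist of the active cubes that share a box with an active cube of $\mathcal B_1$. For $i\geqslant1$, let $\mathcal G_i$ consist of the other active cubes assigned to the $i$th component. Cubes in the same box are in the same group. Define $w_0,\ldots,w_M$ as in Lemma S3.

The group $\mathcal G_0$ contains $\mathcal C$ and no cube of level $L$. By the bound on the side of a cell, $B$ contains the skeletons of all cubes in $\mathcal G_0$ and of their successors. Hence $w_0\in\mathcal H_B$.

*Property* (i). Fix $i\geqslant1$ and put $\chi_j=\sum_{Q\in\mathcal G_i\cap\mathcal D_j}\varphi_Q$. Collecting the terms in each $I_Q$ shows that the coefficient measure of $w_i$ is

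$$f\mapsto\mu(\chi_Lf)+\sum_{j=1}^L\sum_{Q\in\mathcal D_j}\mu\bigl[\{\chi_{j-1}-1(Q\in\mathcal G_i)\}\varphi_QI_Qf\bigr].\tag{S7}$$

On $\mathcal C$, the factor in braces equals $\sum_{P\in\mathcal D_{j-1}}\varphi_P\{1(P\in\mathcal G_i)-1(Q\in\mathcal G_i)\}$. The term for $Q$, which is carried by $X_Q$, therefore vanishes unless some link $(P,Q)$ has exactly one end in $\mathcal G_i$. If the other end is in $\mathcal G_0$, then $X_Q\subset B$. Otherwise call the link *broken*.

Each $z\in Z$ lies in $2Q$ for at most $3^d$ cubes $Q$ of level $L$. Say that $z$ *touches* the groups of these cubes, and that it is *shared* if it touches more than one group. Put each $z$ in one set $Z_i$ such that it touches $\mathcal G_i$.

Let $A_i$ consist of the shared points that touch $\mathcal G_i$ and the skeletons $X_Q$ of the broken links $(P,Q)$ with an end in $\mathcal G_i$. For unshared $z$ we have $\chi_L(z)=1(z\in Z_i)$. Thus (S7) shows that $w_i\in\mathcal H_{Z_i\cup A_i\cup B}$ and that (i) holds.

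*Property* (ii). Choose a point of $Z$ in the cell of each leaf of the $i$th component. Every cell of the component contains one of these at most $s$ points. Hence each $Q\in\mathcal G_i$ has its centre within $(2+4^T)\ell_Q$ of one of them. The cloud of that point contains the skeletons of $Q$ and its successors and, if $Q$ has level $L$, the set $X\cap2Q$. This proves (ii).

*Properties* (iii) *and* (iv). A broken link $(P,Q)$ is of one of two kinds.

In the first, $z_P$ and $z_Q$ lie in different cells of the slab of $Q$. This is possible for at most $Ck$ links, and has probability at most $9d2^{-T}$ for each.

In the second, they lie in the same cell. The box of $P$ must then be the parent of the box of $Q$, and the edge between them was cut. The level of $Q$ is the first of its slab, so each cut edge accounts for at most $C2^{dT}$ links. There are at most $C2^{dT}k/(K-1)\leqslant C2^{-T}k$ links of this kind.

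A point $z$ is shared only if representatives within $3\times2^{-L}$ of it lie in different cells of the last slab. This has probability at most $6d2^{-T}$. Altogether,

$$E\Bigl(\sum_i|A_i|\Bigr)\leqslant C2^{-T}k .$$

Each cube is near at most $C_{t,r}$ others, so (S6) gives $E(D)\leqslant C_{t,r}T^{-1}\mathcal E(w)$. By Markov's inequality, for some outcome of the randomization both $\sum_i|A_i|$ and $D$ are at most three times these bounds. For that outcome, Lemma S3 gives

$$\sum_{i=0}^M\mathcal E(w_i)\leqslant\left(1+C2^{-t/4}+C_tr^{-2}+CR^{-1/4}+C_{t,r}T^{-1}\right)\mathcal E(w).$$

Choose $R$ and $t$, then $r$, and then $T$, so that this factor is at most $1+\gamma/2$ and (iii) holds. These choices do not depend on $n$, $\lambda$, $Z$ or $w$. Lemma 1(b) now gives (iv) for large $n$. ∎

### S5. Proofs of Theorems 2 and 3

*Proof of Theorem* 2. Put $\gamma=\varepsilon/40$, $Z=S\cup O$ and $k=|Z|$. For $h\in\mathcal H$,

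$$\mathrm{PLS}(\hat\eta_S+h)-F(S)=\|h\|^2-2\Lambda(h),$$

where $\Lambda$ is linear and vanishes on $\mathcal H_S\supset\mathcal H_B$.

Apply Theorem 1 to $w=\hat\eta_O-\hat\eta_S$. By (i), the coefficient of $\hat\eta_S+w_i$ vanishes at every point of $Z_i\setminus(O\cup A_i)$. Hence $\hat\eta_S+w_i\in\mathcal H_{S_i}$, where

$$S_i=(S\setminus Z_i)\cup(O\cap Z_i)\cup A_i\supset B .$$

By (ii), passing from $S$ to $S_i$ is an exchange. Since $S$ is stable,

$$\|w_i\|^2-2\Lambda(w_i)+\kappa\left(|O\cap Z_i|-|S\cap Z_i|+|A_i|\right)\geqslant-\gamma\kappa .$$

Sum over $i=1,\ldots,M$, and use $\Lambda(w_0)=0$, $M\leqslant2k$, (iii) and (iv). As $\|w\|^2-2\Lambda(w)=F(O)-F(S)$, we obtain

$$F(S)+\kappa|S|\leqslant F(O)+\kappa|O|+\gamma\|\hat\eta_O-\hat\eta_S\|^2+3\gamma\kappa k .\tag{S8}$$

It remains to bound the norm. Inequality (S8) also holds with $Z$ in place of $O$, and $\|\hat\eta_Z-\hat\eta_S\|^2=F(S)-F(Z)$ by (4). Therefore

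$$F(S)-F(Z)\leqslant\frac{1+3\gamma}{1-\gamma}\,\kappa k\leqslant2\kappa k .$$

If $F(O)-F(S)\geqslant\kappa k$, then (5) is immediate. Otherwise (4) gives

$$\|\hat\eta_O-\hat\eta_S\|^2\leqslant2\{F(S)-F(Z)\}+2\{F(O)-F(Z)\}\leqslant10\kappa k .$$

The last two terms of (S8) then total at most $13\gamma\kappa k\leqslant(\varepsilon/3)\kappa(|S|+|O|)$, which proves (5). The final assertion follows from

$$1+\varepsilon/3\leqslant(1+\varepsilon)(1-\varepsilon/3).\tag{S9}$$

∎

*Proof of Theorem* 3. The case $F(B)=0$ is trivial. Otherwise $B$ is stable at the price $F(B)$, because any nontrivial exchange adds a knot and lowers $F$ by at most $F(B)$. So each execution of Step 3, at price $\kappa$, starts from a set that is stable at price $\kappa/(1-\varepsilon/3)$. By (5) and (S9), the starting set satisfies

$$F(S)+\kappa|S|\leqslant F(O')+(1+\varepsilon)\kappa|O'|\qquad(B\subset O'\subset X).\tag{S10}$$

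Improving exchanges lower the left-hand side, so (S10) holds throughout the step.

Take $O'=O\cup B$ with $|O|\leqslant q$. If the algorithm stops in Step 3, then $|\hat S|\geqslant(1+\varepsilon)|O'|$ and hence $F(\hat S)\leqslant F(O')$. If it stops in Step 4, then

$$F(\hat S)\leqslant F(O')+2\kappa n\leqslant F(O')+\delta F(B).$$

An exchange adds $O(\log n)$ knots, so $|\hat S|\leqslant(1+\varepsilon)(q+|B|)+C\log n$. Lemma 1(c) gives the stated size.

Step 3 is executed $O\{\varepsilon^{-1}\log(2n/\delta)\}$ times. Apply (S10) to the set at the start of one execution, with $O'$ the set at its end. The criterion falls by at most $\varepsilon\kappa n$ during the execution, which therefore makes at most $40n$ exchanges. Each search examines polynomially many sets, and $F$ can be evaluated for each in $O(n^3)$ operations. ∎

### S6. Proofs of Theorems 4 and 5

*Proof of Theorem* 4. Work on $\Omega_n$, and let $u\in\mathcal H_O$ with $|O|\leqslant q$. Theorem 3 and (4) give $\|\hat\eta_{\hat S}-\hat\eta\|^2\leqslant\|u-\hat\eta\|^2+\delta F(B)$. Since $F(B)\leqslant n^{-1}\sum_iy_i^2=O_p(1)$,

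$$\|\hat\eta_{\hat S}-\eta_0\|\leqslant\|u-\eta_0\|+2\|\hat\eta-\eta_0\|+O_p(n^{-1}).$$

Take the infimum over $u$ and $O$ and apply Lemma 1(b) to obtain the first assertion.

For the second, the normal equations show that $\hat\eta-\eta_0$ represents, in the inner product of $\|\cdot\|$, the functional

$$h\mapsto n^{-1}\sum_i\xi_ih(x_i)-\lambda J(\eta_0,h).$$

Its second part has squared norm at most $\lambda J(\eta_0)$. The Sobolev inequality on a subcube of $\mathcal X$ of side $b$ gives $h(x_i)^2\leqslant CN\mathcal E(h)\leqslant CN\|h\|^2$. Given the predictors, the first part therefore has expected squared norm at most $C\sigma^2N/n$. ∎

*Proof of Theorem* 5. Condition on predictors in $\Omega_n$. For $B\subset Z\subset X$, the space $\mathcal H_Z$ has dimension $|Z|$. Let $P_Z$ be the orthogonal projection onto its restriction to the observations.

Laurent & Massart (2000, Lemma 1) show that $\operatorname{pr}\{\chi^2_k\geqslant k+2(kx)^{1/2}+2x\}\leqslant e^{-x}$. Take $x=2k\log n$ and apply a union bound over the at most $n^k$ sets of each size $k$. For $n\geqslant8$, with probability at least $1-1/(n-1)$, all these sets satisfy

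$$\|P_Z\xi\|_n^2\leqslant7\sigma^2|Z|n^{-1}\log n\leqslant\kappa|Z|/6 .$$

Let $u\in\mathcal H_O$, $O'=O\cup B$ and $Z=S\cup O'$. Since $\varepsilon\leqslant1$ and $F(O')\leqslant\mathrm{PLS}(u)$, inequality (5) gives

$$\|\hat\eta_S-\eta_0\|_n^2+\tfrac23\kappa|S|\leqslant\|u-\eta_0\|_n^2+\lambda J(u)+\tfrac43\kappa|O'|+2\langle\xi,\hat\eta_S-u\rangle_n .$$

The last term is at most

$$4\|P_Z\xi\|_n^2+\tfrac14\|\hat\eta_S-u\|_n^2\leqslant\tfrac23\kappa(|S|+|O'|)+\tfrac12\|\hat\eta_S-\eta_0\|_n^2+\tfrac12\|u-\eta_0\|_n^2 .$$

Rearranging yields $\|\hat\eta_S-\eta_0\|_n^2\leqslant3\|u-\eta_0\|_n^2+2\lambda J(u)+4\kappa|O'|$. ∎

## References

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. Assoc. Comp. Mach.* **45**, 753–82.

Axiotis, K. & Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* **22**, 1–47.

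Barron, A. R., Cohen, A., Dahmen, W. & DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36**, 64–94.

Binev, P. & DeVore, R. (2004). Fast computation in adaptive tree approximation. *Numer. Math.* **97**, 193–217.

Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–68.

Cohen-Addad, V., Klein, P. N. & Mathieu, C. (2019). Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comp.* **48**, 644–67.

Das, A. & Kempe, D. (2018). Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *J. Mach. Learn. Res.* **19**, 1–34.

DeVore, R. & Ron, A. (2010). Approximation using scattered shifts of a multivariate function. *Trans. Am. Math. Soc.* **362**, 6205–29.

Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, Eds. W. Schempp & K. Zeller. Berlin: Springer, pp. 85–100.

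Dupont, T. & Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**, 441–63.

Fearnhead, P., Maidstone, R. & Letchford, A. (2019). Detecting changes in slope with an $L_0$ penalty. *J. Comp. Graph. Statist.* **28**, 265–75.

Foster, D., Karloff, H. & Thaler, J. (2015). Variable selection is hard. *Proc. Mach. Learn. Res.* **40**, 696–709.

Frazier, M. & Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* **93**, 34–170.

Friggstad, Z., Rezapour, M. & Salavatipour, M. R. (2019). Local search yields a PTAS for $k$-means in doubling metrics. *SIAM J. Comp.* **48**, 452–80.

Greengard, L. & Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comp. Phys.* **73**, 325–48.

Gu, C. & Kim, Y.-J. (2002). Penalized likelihood regression: General formulation and efficient approximation. *Can. J. Statist.* **30**, 619–28.

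Har-Peled, S. & Mendel, M. (2006). Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comp.* **35**, 1148–84.

Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–38.

Luo, Z. & Wahba, G. (1997). Hybrid adaptive splines. *J. Am. Statist. Assoc.* **92**, 107–16.

Ma, P., Huang, J. Z. & Zhang, N. (2015). Efficient computation of smoothing splines via adaptive basis sampling. *Biometrika* **102**, 631–45.

Meng, C., Zhang, X., Zhang, J., Zhong, W. & Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika* **107**, 723–35.

Meng, C., Yu, J., Chen, Y., Zhong, W. & Ma, P. (2022). Smoothing splines approximation using Hilbert curve basis selection. *J. Comp. Graph. Statist.* **31**, 802–12.

Mustafa, N. H. & Ray, S. (2010). Improved results on geometric hitting set problems. *Discrete Comp. Geom.* **44**, 883–95.

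Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comp.* **24**, 227–34.

Rudi, A., Camoriano, R. & Rosasco, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems* **28**.

Shalev-Shwartz, S., Srebro, N. & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optimiz.* **20**, 2807–32.

Siegel, J. W. & Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Info. Theory* **68**, 3354–61.

Stone, C. J., Hansen, M. H., Kooperberg, C. & Truong, Y. K. (1997). Polynomial splines and their tensor products in extended linear modeling (with Discussion). *Ann. Statist.* **25**, 1371–470.

Strichartz, R. S. (1967). Multipliers on fractional Sobolev spaces. *J. Math. Mech.* **16**, 1031–60.

Tausch, J. & White, J. (2003). Multiscale bases for the sparse representation of boundary integral operators on complex geometry. *SIAM J. Sci. Comp.* **24**, 1610–29.

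Wahba, G. (1990). *Spline Models for Observational Data*. Philadelphia: SIAM.
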